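\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\fix}{\mathrm{fix}}

\begin{document}

\title{The Price of an Omnibus Test in Single-Cell\\ Differential Density Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential density analysis compares two groups of donors through the distribution of expression across each donor's cells. A test that is sensitive to every kind of difference should need more cells than an oracle who knows both populations, chooses the best non-sequential design and applies the Neyman--Pearson test. We study how many more. Expression is recorded in $K$ bins, and the donors' distributions lie in a family that our tests need not know. Suppose the family is two-dimensional, as is a specially designed exponential family with bounded tilts of the mean and the variance. Then one sequential test with finite-sample level detects \emph{every} alternative using the oracle's number of cells, up to a logarithmic power. For an arbitrary family we bound the price by $V^{3/4}$, up to powers of $K$ and a logarithm. Here $V$ is a packing number for non-sequential designs, and a local packing number discounted by two dimensions for sequential designs. For every fixed family with bin probabilities bounded away from zero, both bounds are sharp up to subpolynomial factors, provided the oracle's budget is at least $V^{1/4}$ times its limit $m$ on cells per donor. In dimension $p$ the two prices are $m^{3p/8}$ and $m^{3\max(p-2,0)/8}$. Cost is counted in cells, and the sequential test may recruit many more donors than the oracle.
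\end{abstract}

\section{Introduction}

A population-scale single-cell study measures many cells from each of many donors, so every donor is represented by a distribution of expression values. Methods for comparing cases with controls differ in which features of these distributions they examine. Pseudo-bulk methods keep one average per donor. \citet{ye2025} treat each donor's density as random and compare several moments of the two mean densities, using the specially designed exponential families (SEF) of \citet{efron1996}. Their aim is a test that remains competitive when only the mean changes and that also detects changes of other kinds.

Taken to its limit, this aim asks for an omnibus test that is nearly as good, for each alternative, as a test designed for that alternative. Classical theory is discouraging. A goodness-of-fit test has appreciable local power in only finitely many directions \citep{janssen2000}. For two distributions on $M$ symbols at a small Hellinger distance, an omnibus test needs about $M^{3/4}$ times as many observations as the likelihood ratio test \citep{dk2016,dkw2018}. Single-cell studies, however, have a freedom that these settings lack. The investigator decides how precisely each donor is measured, and can decide after seeing a few cells.

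In this work we compare omnibus tests with an oracle who knows both populations and may choose any non-sequential design with at most $m$ cells per donor. Expression is binned, cost is the total number of cells, and the donors' distributions lie in an arbitrary set $\M$. We call the ratio of the two costs the \emph{price} of an omnibus test. For a non-sequential omnibus test we bound the price by the $3/4$ power of the number of members of $\M$ that $m$ cells can tell apart. For a sequential test the same bound holds after two dimensions are removed from this count. One test of each kind attains these bounds, up to powers of a logarithm and of the number of bins, simultaneously for all $\M$, all $m$ and all alternatives. In particular, for a one- or two-dimensional family the sequential price is only a logarithmic power. The test is told neither the carrier, nor the sufficient statistics, nor the law of the donor effects.

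We prove matching lower bounds, up to subpolynomial factors, for every family with at least two members whose bin probabilities are bounded away from zero. They hold whenever the oracle's budget is not too small relative to $m$. For such families, the sequential price is subpolynomial in the oracle's budget exactly when the quasi-Assouad dimension of $\M$ is at most two.

Earlier work on noisily observed populations mostly concerns worst-case rates for a chosen metric or functional. \citet{kania2025} study Wasserstein testing of a binomial mixing distribution with equal numbers of trials. \citet{kim2024} study sequencing depth for Wasserstein estimation. Unequal replication improves the rate for estimating a distribution of means, although sequential sampling adds nothing further \citep{repl2027}. Sequential sampling does help for particular functionals \citep{giles2019,lee2021,wang2022}. Closest to our design is a test of within-stratum covariance that reserves deep measurements for a few random strata \citep{loss2027}. Our guarantee differs from these in holding for each alternative separately, relative to the likelihood ratio test on all cells. The benchmark is also stronger than in competitive closeness testing \citep{acharya2012}, where the competitor must treat all symbols alike.

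Several ingredients are borrowed. The final statistic is that of \citet{chan2014}. The exponent $3/4$, and the device of hiding light symbols among heavy ones, come from discrete Hellinger testing \citep{dk2016,dkw2018}. Matching donors imitates conditional sampling \citep{canonne2015}, and our division of effort among strata is Levin's work investment strategy \citep{goldreich2014}. Two steps make an oracle comparison possible for arbitrary families. The first uses the exponential race of \citet{li2018} to reduce a donor's cells to one of few codes without losing the information available to the oracle. The second uses the theorem of \citet{tverberg1966} to find hard alternatives inside any sufficiently large set.

\section{Random Densities and the Oracle Benchmark}

As in the binned SEF computation, each cell's expression falls in one of $K\ge2$ bins. A donor is described by a probability vector $P=(P_1,\dots,P_K)$.

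\begin{ass}\label{ass:model}
Donors are independent. A donor from group $g\in\{1,2\}$ has $P\sim\D_g$, and given $P$ the donor's cells are independent draws from $P$. Both $\D_1$ and $\D_2$ are concentrated on a set $\M$ of probability vectors.
\end{ass}

We test $H_0:\D_1=\D_2$. A difference between the mean densities is one kind of alternative, but the two laws can also differ while their mean densities agree.

A \emph{sequential design} repeatedly measures one cell, either from a new donor in a group of its choice or from an earlier donor. Its choices may depend on past data and on external randomness. A \emph{fixed design} chooses all groups and cell numbers, possibly at random, before seeing any data. The \emph{budget} is a sure upper bound on the total number of cells. A test is \emph{valid} if it rejects with probability at most $0.05$ under $H_0$. It \emph{detects} $(\D_1,\D_2)$ if it rejects with probability at least $0.8$ under that pair.

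Choose a donor's group by a fair coin, and write $T=1$ for group 1 and $T=-1$ for group 2. Let $X$ be the bin counts of $d$ cells from that donor. Define
\begin{equation}\label{eq:delta}
\Delta_d=\E\{\E(T\mid X)^2\}=\max_{|\varphi|\le1}\E\{2T\varphi(X)-\varphi(X)^2\},
\qquad
\mathcal C_m=\min_{1\le d\le m}\frac{d}{\Delta_d}.
\end{equation}
The sequence $\Delta_d$ is nondecreasing. The following standard calculation identifies $\mathcal C_m$ as the oracle's cost.

\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{ass:model}, consider fixed designs with at most $m$ cells per donor and valid tests, both of which may depend on $(\D_1,\D_2)$. The smallest budget that detects $(\D_1,\D_2)$ lies between $\mathcal C_m$ and $121\,\mathcal C_m$.
\end{proposition}

Let $B_{\seq}(N,m)$ be the smallest budget with which one sequential design and one valid test detect every pair on $\M$ having $\mathcal C_m\le N$. Define $B_{\fix}(N,m)$ in the same way for fixed designs. These designs may depend on $\M$, $N$ and $m$, and may take any number of cells from a donor. The prices are $B_{\seq}(N,m)/N$ and $B_{\fix}(N,m)/N$.

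\section{A Matched Design for Comparing Random Densities}\label{sec:design}

The procedure depends only on $K$ and the budget $B$. Put $L=10\log(KB)$. A \emph{record of depth} $\lambda$ is the vector of bin counts in a $\mathrm{Poisson}(\lambda)$ number of fresh cells from a donor. Given $P$, its entries are independent $\mathrm{Poisson}(\lambda P_k)$ variables. Square roots of vectors are taken entrywise, and $\|\cdot\|$ is the maximum norm. We first describe one \emph{round} at depth $\lambda=4^J$.

\subsection{Coding a Donor}

Ordinary rounding of a histogram could erase the small differences that the oracle exploits. We therefore round by a random rule that is shared among donors. Let $\gamma=1/(K^2L)$. For count vectors $z$ and $x$, let
\[
q_z(x)=\prod_{k=1}^K\binom{z_k}{x_k}\gamma^{x_k}(1-\gamma)^{z_k-x_k}
\]
be the probability that thinning $z$ at rate $\gamma$ gives $x$. At the start of the round, draw independent standard exponential variables $\xi=(\xi_x)$, one for each count vector. A donor whose record of depth $\lambda/\gamma$ is $Z$ receives the \emph{code}
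\begin{equation}\label{eq:code}
W=\arg\min_x\ \xi_x/q_Z(x).
\end{equation}
Averaged over $\xi$, the code has exactly the law of a record of depth $\lambda$. For a given $\xi$, similar donors share a small number of codes. Lemma~\ref{lem:code} proves both properties.

\subsection{Matching on Two Random Coordinates}

Draw a $2\times K$ matrix $\Gamma$ with independent entries uniform on $[-1,1]$. Divide the plane into squares of side $2^{-J}$. The \emph{stratum} of a code $w$ is the square containing $\Gamma\sqrt{w/\lambda}$.

Each donor also has potential screening records $X_j$ of depth $4^j$, for $1\le j\le J$. Put $Y_0=0$ and $Y_j=\sqrt{X_j/4^j}$. Call the donor \emph{consistent} if
\[
\|Y_j-\sqrt{W/\lambda}\|\le 2\sqrt L\,2^{-j}\qquad\text{for }0\le j\le J.
\]

Every donor's group $T$ is chosen by a fair coin. A round of size $n$ proceeds as follows.
\begin{enumerate}
\item Measure all records of one donor, the \emph{anchor}. If the anchor is inconsistent, end the round without rejection. Otherwise let $a$ be its stratum.
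\item Recruit candidates one at a time. Measure $X_1,X_2,\dots$ in turn, and dismiss the candidate as soon as $\Gamma Y_j$ is farther than $2K\sqrt L\,2^{-j}$ from $a$.
\item For a candidate who is never dismissed, measure $Z$. Accept the candidate if it is consistent and has stratum $a$. Continue until $n$ candidates are accepted.
\end{enumerate}
Since $\|\Gamma y\|\le K\|y\|$, step 2 never dismisses a candidate whom step 3 would accept.

\subsection{Test Statistic and Allocation}

Among the accepted donors, let $n_w$ be the number with code $w$, and let $s_w$ be the sum of their labels $T$. Let $U$ be the number of codes with $n_w\ge2$. The round rejects if
\begin{equation}\label{eq:stat}
S=\sum_{w:\,n_w\ge2}\Big(\frac{s_w^2}{n_w}-1\Big)\ \ge\ 2\sqrt{UL}+2L.
\end{equation}

For each $\lambda\in\{1,4,16,\dots\}$ with $\lambda\le B$, put $n_\lambda=\lfloor B/(c_3K^4L^4\lambda)\rfloor$, where $c_3$ is a large absolute constant. Run independent rounds at depth $\lambda$ with sizes $\lceil n_\lambda/i\rceil$, for $i=1,\dots,n_\lambda$. The \emph{sequential test} rejects if all rounds finish within $B$ cells and at least one of them rejects. It stops without rejection if the budget runs out.

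The \emph{fixed-design test} uses the same rounds without anchors, screening or strata, so every donor is coded and accepted. Its Poisson cell numbers are drawn in advance. If their sum exceeds $B$, it measures nothing and does not reject.

\section{Statistical Inference}

\subsection{An Oracle Inequality}

Let $\rho(P,P')=\|\sqrt P-\sqrt{P'}\|$, which is at most one. Write $\pack(E,r)$ for the largest size of a subset of $E$ whose points are pairwise at least $r$ apart. Write $\M(P,R)$ for the members of $\M$ within distance $R$ of $P$. Define
\begin{align}
V_{\fix}(m)&=\pack(\M,m^{-1/2}),\notag\\
V_{\seq}(m)&=\sup\Big\{\frac{r^2}{R^2}\pack\big(\M(P,R),r\big):\ P\in\M,\ m^{-1/2}\le r\le R\le1\Big\}.\label{eq:V}
\end{align}
Both are nondecreasing, and $1\le V_{\seq}(m)\le V_{\fix}(m)\le(1+\sqrt m)^K$.

Call $\M$ \emph{$p$-dimensional} if it is a bi-Lipschitz image of $[0,1]^p$. In that case
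\begin{equation}\label{eq:dim}
V_{\fix}(m)\asymp m^{p/2},\qquad V_{\seq}(m)\asymp m^{\max(p-2,0)/2}.
\end{equation}
An example is the SEF $P_k\propto\mu_{0k}\exp(\beta^\top t_k)$ with a positive carrier $\mu_0$, statistics $t_1,\dots,t_K$ that affinely span $\mathbb R^p$, and $\beta$ in a cube.

\begin{theorem}[Oracle inequality]\label{thm:upper}
Under Assumption~\ref{ass:model}, both tests of Section~\ref{sec:design} are valid for every $\M$ and $B$. There is an absolute constant $C$ such that each test detects every pair $(\D_1,\D_2)$ for which, for some $m\ge1$,
\begin{equation}\label{eq:upper}
B\ \ge\ C\,K^6L^7\,V(4K^2m)^{3/4}\,\mathcal C_m .
\end{equation}
Here $V=V_{\seq}$ for the sequential test and $V=V_{\fix}$ for the fixed-design test.
\end{theorem}

\begin{corollary}[Dimensions one and two]\label{cor:free}
Let $\M$ be $p$-dimensional with $p\le2$. Suppose some valid test detects $(\D_1,\D_2)$ from some fixed design with $N$ cells. Then the sequential test with budget $\lceil C_{\M}N\log^7(2N)\rceil$ also detects it, where $C_{\M}$ depends only on $\M$ and $K$.
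\end{corollary}

The competing test may be a pseudo-bulk test, a test of variances, a permutation-calibrated SEF test or the likelihood ratio test. It may be a different test for each alternative.

\begin{rem}[Why two dimensions]
Measuring a donor to precision $R$ takes about $R^{-2}$ cells. In $q$ coordinates there are, on average over anchors, at most about $(R/r)^q$ candidates within $R$ of the anchor for each candidate within $r$. Screening at precision $R$ therefore costs about $R^{-2}(R/r)^q$ cells per match. For $q\le2$ this is no more than the $r^{-2}$ cells spent on the matched donor itself.
\end{rem}

\begin{rem}[Unbinned counts]
Suppose cells take values in $\{0,1,2,\dots\}$, the members of $\M$ have uniformly exponential tails, and $V_{\seq}$ is bounded. Negative binomial laws with mean and dispersion in a compact subset of $(0,\infty)^2$ are an example. Merge the large values into one bin of probability at most $B^{-6}$, which leaves $K=O(\log B)$ bins. By \eqref{eq:delta}, $\Delta_d$ falls by at most $dB^{-6}$. Distances change by at most $B^{-3}$, so $V_{\seq}(4K^2B)$ stays bounded. Corollary~\ref{cor:free} then holds against an oracle who sees the raw counts, with $\log^{13}$ in place of $\log^7$.
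\end{rem}

\subsection{The Price for an Arbitrary Family}

The lower bounds require one further condition. They need no smoothness or convexity of $\M$.

\begin{ass}\label{ass:interior}
The set $\M$ has at least two members, and $P_k\ge\kappa>0$ for all $P\in\M$ and all $k$.
\end{ass}

\begin{theorem}[Sharpness]\label{thm:lower}
Let Assumptions~\ref{ass:model} and~\ref{ass:interior} hold, and let $(B_*,V)$ be either $(B_{\seq},V_{\seq})$ or $(B_{\fix},V_{\fix})$. For every $\eta>0$ there is $N_0$, depending on $\M$, $K$ and $\eta$, such that
\[
N^{1-\eta}\,V(m)^{3/4}\ \le\ B_*(N,m)\ \le\ C_K\,N\,V(m)^{3/4}\log^7N
\]
for all integers $m\ge1$ and all $N\ge\max\{N_0,\ mV(m)^{1/4}\}$. The constant $C_K$ depends only on $K$.
\end{theorem}

By \eqref{eq:dim}, the prices for a $p$-dimensional family in this range are $m^{3p/8}$ for fixed designs and $m^{3\max(p-2,0)/8}$ for sequential designs, up to $N^{o(1)}$. The lower bound allows the test to know $\M$. Such knowledge therefore saves at most a subpolynomial factor.

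Taking $m=N$ removes the limit on the oracle's cells per donor and gives the following characterization.

\begin{corollary}[Dichotomy]\label{cor:dich}
Under Assumptions~\ref{ass:model} and~\ref{ass:interior}, $B_{\seq}(N,N)\le N^{1+o(1)}$ if and only if $V_{\seq}(m)=m^{o(1)}$, that is, if and only if $\M$ has quasi-Assouad dimension at most two. Likewise, $B_{\fix}(N,N)\le N^{1+o(1)}$ if and only if $\M$ has upper box dimension zero.
\end{corollary}

Here quasi-Assouad dimension at most two \citep{lu2016} means the following. For all $s>2$ and $\theta\in(0,1)$ there is $C$ such that $\pack(\M(P,R),r)\le C(R/r)^s$ whenever $P\in\M$ and $r^{1-\theta}\le R\le1$.

\section{Conclusion}

Under a fixed design, sensitivity to all differences between two populations of random densities has a polynomial price, even when donors vary along a single parameter. Sequential allocation of cells removes two dimensions from that price. For the two-parameter families commonly used for one gene, a single valid test then detects whatever any valid fixed-design test can detect, at a polylogarithmic multiple of its cost.

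The results have several limits. First, cost is counted in cells, and matching may screen many donors. Second, the oracle is not sequential. A sequential oracle with $N$ cells and at most $m$ per donor can be simulated by a fixed design with $2Nm$ cells, so Theorem~\ref{thm:upper} applies to it with an extra factor $2m$. We do not determine the sharp price against that oracle, nor the sharp price when $N<mV(m)^{1/4}$. Finally, we have not optimized the powers of $K$ and $L$ or addressed the computation of \eqref{eq:code}, and the design serves one gene at a time.

\appendix
\section*{SUPPLEMENTARY MATERIALS}

\section{Proof of Proposition~\ref{prop:oracle}}

Compare $(\D_1,\D_2)$ with the null pair in which both groups have law $(\D_1+\D_2)/2$. For $d$ cells from a donor of either group, the $\chi^2$ divergence from the null is $\Delta_d$. A fixed design with cell numbers $d_i\le m$ and budget $N$ thus has Kullback--Leibler divergence at most $\E\sum_i\Delta_{d_i}\le N/\mathcal C_m$. Validity and detection require total variation distance at least $3/4$. Pinsker's inequality gives $N\ge\mathcal C_m$.

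Conversely, let $d$ attain the minimum in \eqref{eq:delta}, and let $b(X)=\E(T\mid X)$ under the given pair. Take $n=\lceil120/\Delta_d\rceil$ donors with fair-coin labels and $d$ cells each. Reject if
\[
\sum_iT_ib(X_i)>\Big\{6\sum_ib(X_i)^2\Big\}^{1/2}.
\]
Under any null pair, Hoeffding's inequality bounds the level by $e^{-3}<0.05$. Under the alternative, the left side has mean $n\Delta_d$ and variance at most $n\Delta_d$. By the Chebyshev and Markov inequalities, with probability at least $0.8$ it is at least $n\Delta_d-\sqrt{10n\Delta_d}$ while the right side is at most $\sqrt{60n\Delta_d}$. Since $n\Delta_d\ge120$, the test then rejects. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Constants in this section are absolute. If $X$ is Poisson with mean $\mu$, the Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
\begin{equation}\label{eq:pois}
\Prob\big(|\sqrt X-\sqrt\mu|>\sqrt L\big)\le2e^{-L}.
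\end{equation}
Put $r_*=1/(K\sqrt\lambda)$ and $u=\sqrt{L/\lambda}$, so that $r_*\le u$.

\begin{lemma}\label{lem:code}
Given $P$, and averaging over $\xi$, the code $W$ has the law of a record of depth $\lambda$. For each probability vector $P^\circ$ there is a set $\W(P^\circ)$, determined by $\xi$, with these properties:
\begin{enumerate}
\item[(i)] it has at most $c_1L$ elements, and each satisfies $\|\sqrt{w/\lambda}-\sqrt{P^\circ}\|\le2u$;
\item[(ii)] if $\rho(P,P^\circ)\le r_*$, then $\Prob\{W\notin\W(P^\circ)\mid P\}\le5Ke^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z$, the minimizer in \eqref{eq:code} has law $q_Z$ and the minimum is standard exponential. Poisson thinning gives the first claim.

Let $\mathcal Z$ be the set of count vectors with $\|\sqrt z-\sqrt{\lambda P^\circ/\gamma}\|\le2\sqrt L$. It is a product of integer intervals. Put $\bar q(x)=\max_{z\in\mathcal Z}q_z(x)$. We show that $\sum_x\bar q(x)$ is bounded.

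Let $f_s$ be the $\mathrm{Binomial}(s,\gamma)$ mass function. Then $f_{s+1}(x)-f_s(x)=\gamma\{f_s(x-1)-f_s(x)\}$. Unimodality and the standard bound $\max f_s\le C(1+s\gamma)^{-1/2}$, valid for $\gamma\le1/2$, give
\[
\sum_x\{f_{s+1}(x)-f_s(x)\}_+=\gamma\max_xf_s(x)\le C\sqrt{\gamma/(s+1)}.
\]
For an interval $[s',s'']$ with $\sqrt{s''}-\sqrt{s'}\le4\sqrt L$, telescoping yields
\[
\sum_x\max_{s'\le s\le s''}f_s(x)\le1+2C\sqrt\gamma\,(\sqrt{s''}-\sqrt{s'})\le1+8C/K.
\]
Multiplying over the $K$ coordinates shows that $\sum_x\bar q(x)\le\sigma:=e^{8C}$.

The size of $\{x:\xi_x\le L\bar q(x)\}$ is a sum of independent indicators with mean at most $\sigma L$. By the Chernoff bound it exceeds $c_1L$, where $c_1=2\sigma+1$, with probability at most $e^{-L}$. In that case let $\W(P^\circ)$ be empty. Otherwise let $\W(P^\circ)$ consist of those members that satisfy the distance bound in (i).

For (ii), note that $r_*\sqrt{\lambda/\gamma}=\sqrt L$. The code lies in $\W(P^\circ)$ unless the size bound fails, or the minimum in \eqref{eq:code} exceeds $L$, or $Z\notin\mathcal Z$, or $\|\sqrt{W/\lambda}-\sqrt P\|>u$. By \eqref{eq:pois}, these events have total probability at most $(4K+2)e^{-L}$.
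\end{proof}

The next lemma is a version of the known upper bound for discrete Hellinger testing.

\begin{lemma}\label{lem:discrete}
Let $(W_i,T_i)$, $i\le n$, be independent and identically distributed. Put $p_w=\Prob(W_1=w)$ and $b_w=\E(T_1\mid W_1=w)$. If all $b_w$ vanish, then \eqref{eq:stat} holds with probability at most $e^{-L}$.

In general, let $\mathcal A$ be a set of at most $M$ codes, where $M\ge1$, and let $\tau=\sum_{w\in\mathcal A}p_wb_w^2$. If $n\tau\ge c_2M^{3/4}L$, then \eqref{eq:stat}, computed from the codes in $\mathcal A$ alone, holds with probability at least $0.95$.
\end{lemma}

\begin{proof}
Condition on the codes. If all $b_w$ vanish, the variables $s_w/\sqrt{n_w}$ are independent and $1$-sub-Gaussian. Hence $\E\exp(\theta s_w^2/n_w)\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$. The Chernoff bound for $\chi^2_U$ \citep[Lemma 1]{laurent2000} therefore applies and gives the first claim.

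In general, the conditional mean of the restricted statistic is $\mu=\sum_{w\in\mathcal A}(n_w-1)_+b_w^2$. Expanding $s_w^2-n_w$ as a sum over pairs shows that each term has conditional variance at most $2+4(n_w-1)b_w^2$. Deleting an observation lowers $\mu$ by $b_w^2$ if its code $w$ is in $\mathcal A$ and $n_w\ge2$, and otherwise leaves $\mu$ unchanged. The squares of these changes sum to at most $2\mu$, so the Efron--Stein inequality gives $\Var(\mu)\le2\E\mu$. Thus
\[
\Var(S)\le2M+6\,\E S.
\]

For $n\ge2$,
\[
\E(n_w-1)_+=p_w\sum_{i=0}^{n-1}\{1-(1-p_w)^i\}\ge\tfrac17\,np_w\min(np_w,1).
\]
Put $y_w=np_wb_w^2\le np_w$. By the Cauchy--Schwarz inequality,
\[
\E S\ge\frac17\sum_{w\in\mathcal A}\frac{y_w^2}{1+y_w}\ge\frac{(n\tau)^2}{7(M+n\tau)}\ge\frac{c_2}{14}\sqrt M\,L.
\]
The threshold in \eqref{eq:stat} is at most $4\sqrt M L$. Chebyshev's inequality completes the proof when $c_2$ is large.
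\end{proof}

We now analyze the sequential test as if there were no budget cap, and bound separately the probability of exceeding the budget.

\paragraph{Level.}
If $\D_1=\D_2$, the labels are fair coins independent of all measurements and acceptance decisions. There are at most $B$ rounds. By Lemma~\ref{lem:discrete}, the level is at most $Be^{-L}<0.05$.

\paragraph{Cost.}
Fix $\xi$ and $\Gamma$. Let $Q(a)$ be the probability that a donor is consistent and has stratum $a$. For $Q(a)>0$, let $e(a)$ be the expected number of cells spent on one candidate when the target is $a$. By Wald's identity, an accepted donor costs $e(a)/Q(a)$ cells on average. The anchor selects $a$ with probability $Q(a)$, so the cost averaged over anchors is $\sum_ae(a)$.

For any value of $Y_j$, at most $36K^2L\,4^{J-j}$ squares lie within $2K\sqrt L\,2^{-j}$ of $\Gamma Y_j$. Every square with $Q(a)>0$ passes this check at $j=0$. Therefore
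\[
\sum_ae(a)\le36K^2L\Big(\sum_{j=0}^{J-1}4^{J-j}4^{j+1}+\frac\lambda\gamma\Big)\le CK^4L^2\lambda .
\]
An anchor costs no more than this bound. Depth $\lambda$ uses at most $n_\lambda L$ anchors and accepted donors, and there are at most $L$ depths. The expected total cost is thus at most $CB/c_3$. For large $c_3$, the budget is exceeded with probability at most $0.05$.

\paragraph{Signal carried by the codes.}
Assume \eqref{eq:upper}. Let $d\le m$ attain the minimum in \eqref{eq:delta}, and consider the depth $\lambda\in[d,4d)$. Write $V=V_{\seq}(4K^2m)$. Let $\varphi(w)$ be the conditional mean of $T$ given that a record of depth $\lambda$ equals $w$. The number of cells in such a record is independent of the donor, and is at least $d$ with probability at least $1/2$. Lemma~\ref{lem:code} then gives
\[
\E\{2T\varphi(W)-\varphi(W)^2\}\ge\Delta_d/2.
\]

Let $\mathcal X$ be a maximal $r_*$-separated subset of $\M$, and put $\W=\bigcup_{P^\circ\in\mathcal X}\W(P^\circ)$. Let $G$ be the event that a donor is consistent and $W\in\W$. By Lemma~\ref{lem:code} and \eqref{eq:pois},
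\[
\zeta:=\Prob(G^c)\le10KLe^{-L}\le100(KB)^{-8}.
\]
Condition \eqref{eq:upper} implies that $B$ is large and $\Delta_d\ge1/B$. Hence $\zeta\le\Delta_d/4$ and $B\zeta\le0.01$.

Let $b_w=\E(T\mid\xi,\ W=w,\ \text{donor consistent})$. We have $b_W^2\ge2b_W\varphi(W)-\varphi(W)^2$ and $2T\varphi-\varphi^2\le1$. It follows that
\begin{equation}\label{eq:signal}
\E(b_W^2\mathbf 1_G)\ge\E\big[\{2T\varphi(W)-\varphi(W)^2\}\mathbf 1_G\big]\ge\Delta_d/2-\zeta\ge\Delta_d/4 .
\end{equation}

\paragraph{Number of codes in a stratum.}
Fix $\xi$ and $w\in\W(P^\circ)$ with $P^\circ\in\mathcal X$. By \eqref{eq:V}, for every $R\ge r_*$ at most $VK^2\lambda R^2$ points of $\mathcal X$ lie within $R$ of $P^\circ$. Those within $8u$ contribute at most $64c_1K^2L^2V$ codes.

Divide the other points into at most $L$ dyadic shells, at distances in $(R/2,R]$ with $R\ge16u$. A code $w'$ from such a shell has $\|\sqrt{w'/\lambda}-\sqrt{w/\lambda}\|\ge R/4$. For any $y\ne0$, the two entries of $\Gamma y$ are independent, with densities at most $1/(2\|y\|)$. So $w'$ shares the stratum of $w$ with probability at most $16/(\lambda R^2)$. Each shell therefore contributes at most $16c_1K^2LV$ codes to that stratum on average.

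Put $M=160c_1K^2L^2V$, and call a stratum \emph{small} if it contains at most $M$ codes of $\W$. By Markov's inequality, for every $\xi$ and every $w\in\W$, the stratum of $w$ is small with probability at least $1/2$ over $\Gamma$.

\paragraph{Power.}
If the anchor is consistent and its stratum $a$ is small, put
\[
\tau=\E\big(b_W^2\mathbf 1\{W\in\W\}\mid\xi,\ \Gamma,\ \text{donor consistent with stratum }a\big).
\]
Otherwise put $\tau=0$. The anchor selects $a$ with probability $Q(a)$, and neither $b_w$ nor $\W$ depends on $\Gamma$. Hence \eqref{eq:signal} gives
\[
\E\tau=\E\big(b_W^2\mathbf 1_G\mathbf 1\{\text{the stratum of $W$ is small}\}\big)\ge\Delta_d/8 .
\]

Let $t=c_2M^{3/4}L/n_\lambda$. Then $t\ge1/n_\lambda$, and \eqref{eq:upper} with a large constant gives $t\le\Delta_d/48$. Suppose first that the statistics are computed from codes in $\W$ only. Given $\xi$, $\Gamma$ and $a$, the accepted donors are independent and identically distributed. By Lemma~\ref{lem:discrete}, round $i$ rejects with probability at least $0.95\,\Prob(\tau\ge it)$. Since $\tau\le1$,
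\[
\sum_{i=1}^{n_\lambda}\Prob(\tau\ge it)=\E\lfloor\tau/t\rfloor\ge5 .
\]
The rounds are independent, so the probability that none rejects is at most $e^{-4.75}<0.01$.

After averaging over the anchor, each accepted donor has a code outside $\W$ with probability at most $\zeta$. There are at most $B$ accepted donors at this depth. The restricted and actual statistics therefore agree except with probability $0.01$. Allowing also for the budget, the power is at least $0.93$.

\paragraph{Fixed design.}
Regard every donor as consistent and all codes as one stratum. A donor then costs $K^2L\lambda$ cells on average, and $|\W|\le c_1LV_{\fix}(4K^2m)$. The arguments for level, signal and power apply unchanged with $V=V_{\fix}(4K^2m)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following thinning fact twice. For $a\ge1$, an $r$-separated set contains an $ar$-separated subset with at least a fraction $(2a+1)^{-K}$ of its points. This follows from greedy selection.

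For the upper bound, thinning gives $V(4K^2m)\le(4K+1)^KV(m)$. In the sequential case, replace $(r,R)$ in \eqref{eq:V} by $r'=\max(r,m^{-1/2})$ and $R'=\max(R,r')$, and note that $r'/R'\ge r/R$. Since $m\le N$, we also have $V(m)\le(2N)^K$. Theorem~\ref{thm:upper} now gives the claim.

For the lower bound we may assume $\eta<1$. Put
\[
\delta=\frac{\eta}{3K+5},\qquad h=\lceil N^\delta\rceil,\qquad \ell=\Big\lceil\frac{2(K+2)}{\delta}\Big\rceil .
\]Constants may now depend on $\M$, $K$, $\kappa$ and $\eta$, and $N$ is large. A \emph{site} is a triple $(\pi_0,\pi_+,\pi_-)$ of finitely supported laws on $\M$ that have the same integral for every polynomial in $P$ of degree less than $\ell$. Its \emph{diameter} is that of the union of the three supports.

\begin{lemma}\label{lem:sites}
Suppose $\M(P^\circ,R)$ contains $M_0\ge h^{4K}$ points that are $r_0$-separated, where $N^{-1/2}\le r_0\le R\le1$. Then for some $r\in[h^2r_0,3R]$ it supports $M\ge M_0/(Ch^{3K})$ sites of diameter at most $r$, whose $3M$ supports are pairwise at least $r/h$ apart.
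\end{lemma}

\begin{proof}
Thin the points to an $h^2r_0$-separated set of size $M_1\ge M_0/(3h^2)^K$. In square-root coordinates, enclose this set in a half-open cube of side $3R$. Repeatedly divide every cube into $h^K$ equal children. Let $I$ be the first level at which the side is less than $h^2r_0$. Then $I\le3+1/(2\delta)$, and each cube at level $I$ holds at most one point.

Let $\nu$ be the number of monomials of degree less than $\ell$ in $K$ variables, and put $q=2^K(2\nu+3)$. Call a cube \emph{rich} if at least $q$ of its children are occupied. If level $j$ has $O_j$ occupied cubes and $F_j$ rich ones, then $O_{j+1}\le qO_j+h^KF_j$. Hence
\[
M_1=O_I\le q^I\Big(1+h^K\sum_{j<I}F_j\Big).
\]
Since $q$ and $I$ are bounded and $M_1\to\infty$, some level $j<I$ has $F_j\ge M_1/(Ch^K)$. Let $r$ be the side of its cubes.

Keep the rich cubes at this level whose grid indices lie in the most common parity class. These cubes are at least $r$ apart. Within each, keep the occupied children in the most common parity class, and choose one point from each child. This gives at least $2\nu+3$ points, pairwise at least $r/h$ apart.

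Tverberg's theorem states that $2\nu+3$ points of $\mathbb R^\nu$ can be divided into three parts whose convex hulls have a common point. Apply it to the vectors of monomials evaluated at the chosen points. The three convex combinations form a site.
\end{proof}

\begin{lemma}\label{lem:invisible}
Consider a site of diameter at most $r$, and let $s\le1/(hr^2)$. The laws of $s$ cells from a donor drawn from $\pi_0$, $\pi_+$ or $\pi_-$ differ in total variation by at most $CN^{-K-2}$.
\end{lemma}

\begin{proof}
Fix $P'$ in the support of the site. For any $P$ in the support,
\[
\chi^2:=\sum_k(P_k-P_k')^2/P_k'\le4Kr^2/\kappa .
\]
Expand $P^{\otimes s}=\{P'+(P-P')\}^{\otimes s}$. The densities of the terms with respect to $P'^{\otimes s}$ are orthogonal. Those of degree $j$ in $P-P'$ have total squared norm $\binom sj\chi^{2j}\le(s\chi^2)^j/j!$. Since $s\chi^2\le C/h\le1$, the sum of the terms of degree at least $\ell$ has $L^1$ norm at most $2(C/h)^{\ell/2}$. The remaining terms have the same integral under the three laws.
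\end{proof}

Put $v=V(m)h^{-4K}$. We show that
\begin{equation}\label{eq:goal}
B_*(N,m)\ge c\,N\,v^{3/4}h^{-4}.
\end{equation}
The right side equals $cNV(m)^{3/4}h^{-3K-4}$, so this proves the theorem for large $N$.

\paragraph{The case $v\le256$.}
Take distinct $P,P'\in\M$. Let $\D_1$ and $\D_2$ put masses $1/2+\epsilon$ and $1/2-\epsilon$ on $P$, respectively, and the rest on $P'$. Then $\Delta_1=c\epsilon^2$. Choose $\epsilon$ so that $\Delta_1=1/N$, which gives $\mathcal C_m\le N$. Even if the distributions of $B$ donors from each group are revealed, the Kullback--Leibler divergence from the null $\epsilon=0$ is at most $8B\epsilon^2$. Thus $B_*(N,m)\ge cN$, and \eqref{eq:goal} follows. From now on let $v>256$.

\paragraph{The two priors.}
In the sequential case, choose $P^\circ$, $R$, $r_0\ge m^{-1/2}$ and an $r_0$-separated subset of $\M(P^\circ,R)$ of size $M_0$ with $M_0r_0^2/R^2\ge V(m)/2$. In the fixed case, take $R=1$, $r_0=m^{-1/2}$ and $M_0=V(m)$. Lemma~\ref{lem:sites} supplies $M$ sites and a scale $r\ge h^2m^{-1/2}$ such that
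\begin{equation}\label{eq:Mv}
M\ge v\quad\text{in both cases},\qquad Mr^2/(9R^2)\ge v\quad\text{in the sequential case}.
\end{equation}
Define
\[
d=\lceil h^3/r^2\rceil,\qquad f=8d/N,\qquad \omega=fv^{1/4},\qquad \beta=f/\omega=v^{-1/4}.
\]
Then $d\le m$ and $\beta\le1/4$. The hypothesis $N\ge mV(m)^{1/4}$ gives $\omega\le8h^{-K}\le1/h$.

Independently declare each site \emph{heavy} or \emph{light} by a fair coin, and give each light site a fair random sign. In both groups, a donor first draws a site uniformly. It then draws a \emph{type} in $\{0,+,-\}$, and finally draws $P$ from the corresponding law of the site. The types are drawn as follows.
\begin{itemize}
\item At a heavy site, types $+$ and $-$ each have probability $\omega/2$.
\item At a light site, the type is nonzero with probability $f$. In group 1 it is then the sign of the site. In group 2 it is the same sign under the null prior, and the opposite sign under the alternative prior.
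\end{itemize}
The null prior always gives $\D_1=\D_2$.

By Chebyshev's inequality, at least a quarter of the sites are light with probability at least $1-4/M\ge63/64$. Consider the alternative on this event. Let $\varphi$ equal the group label implied by a nonzero type at a light site, and zero otherwise. Then $\E(2T\varphi-\varphi^2)\ge f/4$.

The supports are at least $2\sqrt\kappa\,r/h$ apart in the maximum norm on probability vectors. By Hoeffding's inequality, $d$ cells identify a donor's site and type with error probability at most $2Ke^{-2\kappa h}$. Thus \eqref{eq:delta} gives
\[
\Delta_d\ge f/4-8Ke^{-2\kappa h}\ge f/8=d/N,
\]
so $\mathcal C_m\le N$. It remains to show that, with a budget $B\le c_0Nv^{3/4}h^{-4}$ and a small constant $c_0$, the data under the two priors are within total variation $1/2$. This rules out level $0.05$ together with power $0.8$.

\paragraph{Reduction to revealing types.}
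Generate $B$ donors from each group in advance, with $B$ cells each. Put $s_1=\lfloor1/(hr^2)\rfloor$. Modify the model by drawing each donor's first $s_1$ cells as if its type were $0$. Draw the later cells from their conditional law, given these first cells, under the true type. Since $B\le N(2N)^K$, Lemma~\ref{lem:invisible} shows that the modification changes the law of all the data by $o(1)$.

In the modified model, the sites and first $s_1$ cells are independent of the types, and of the states and signs of the sites. Say that a donor is \emph{opened} when its cell number $s_1+1$ is measured. Since $d\le2h^3/r^2$, the number of openings is at most
\begin{equation}\label{eq:open}
Bhr^2\le16c_0\,v/\omega .
\end{equation}

\paragraph{No site is opened often.}
We claim that, under either prior, the probability that some site is opened more than $1/(2\omega)$ times is $o(1)$.

For a fixed design, the sites of the opened donors are independent and uniform. By \eqref{eq:Mv} and \eqref{eq:open}, the count at one site is dominated by a binomial variable with mean at most $16c_0/\omega$.

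For a sequential design, put $s_0=\lfloor1/(9hR^2)\rfloor\le s_1$. Let $X$ be the counts in a donor's first $s_0$ cells. Except with probability $4BKe^{-2h}=o(1)$, all donors satisfy
\[
\|X-s_0P^\circ\|\le\sqrt{s_0h}+2s_0R .
\]
On this event, for every $P\in\M(P^\circ,R)$,
\[
\Big|\sum_kX_k\log\frac{P_k}{P^\circ_k}\Big|
\le\frac{2KR}{\kappa}\,\|X-s_0P^\circ\|+s_0\,\mathrm{KL}(P^\circ\,\|\,P)\le C .
\]
So every site has posterior probability at most $C/M$ given the donor's first $s_0$ cells.

Say that a donor \emph{advances} when its cell number $s_0+1$ is measured. Every opened donor has advanced. By \eqref{eq:Mv} and \eqref{eq:open}, at most $9BhR^2\le16c_0M/\omega$ donors advance. Condition on $(\D_1,\D_2)$, on the external randomness, and on the first $s_0$ cells of all donors. Reveal everything about a donor when it advances. The next donor to advance is determined by what has been revealed. Because donors are independent, its site still has the posterior law above. The count at one site is therefore dominated by a binomial variable with mean at most $Cc_0/\omega$.

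In both cases, for small $c_0$, the Chernoff bound shows that a given count exceeds $1/(2\omega)$ with probability at most $e^{-1/(4\omega)}\le e^{-h/4}$. A union bound over the $M\le(2N)^K$ sites proves the claim.

\paragraph{Information in one opening.}
Now give the design all sites and all first $s_1$ cells at the start, and give it a donor's type when that donor is opened. It can simulate the later cells from this information. Stop the experiment just before any site would be opened more than $1/(2\omega)$ times. By the claim, stopping changes the outcome with probability $o(1)$.

The sites are independent under both priors. Hence the predictive law of the next type depends only on the donor's group and on the earlier openings at the same site. Suppose there have been $t\le1/(2\omega)$ such openings, of which $i$ gave nonzero types.

If $i=0$, the two predictive laws agree by the symmetry of the sign. If $i\ge1$, the observed sequence has probability at least $(\omega/2)^i/2$ at a heavy site, and at most $f^i/2$ at a light site. Under either prior, the posterior probability that the site is light is thus at most $(2\beta)^i\le1/2$. Each nonzero type then has predictive probability at least $\omega/4$, and type $0$ has predictive probability at least $1/2$.

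For $i=1$, the posterior probability of a light site is the same under both priors. The predictive probabilities of a nonzero type then differ by at most $2\beta f=2\beta^2\omega$. For $i\ge2$, both are within $2\beta^2\omega$ of $\omega/2$. In all cases, the $\chi^2$ divergence between the predictive laws is at most $C\beta^4\omega=C\omega/v$.

By the chain rule and \eqref{eq:open}, the stopped experiments have Kullback--Leibler divergence at most $Cc_0$. For small $c_0$ and large $N$, Pinsker's inequality bounds the total variation distance between the original experiments by $1/2$. This proves \eqref{eq:goal}. \qed

\section{Proofs of the Corollaries}

\paragraph{Corollary~\ref{cor:free}.}
Proposition~\ref{prop:oracle} gives $\mathcal C_N\le N$. By \eqref{eq:dim}, $V_{\seq}$ is bounded. The stated budget therefore satisfies \eqref{eq:upper} with $m=N$. \qed

\paragraph{Corollary~\ref{cor:dich}.}
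If $V(m)=m^{o(1)}$, Theorem~\ref{thm:upper} gives $B_*(N,N)\le N^{1+o(1)}$. Otherwise, for some $\epsilon>0$ we have $V(m)\ge m^\epsilon$ for infinitely many $m$. For these $m$ put $N=\lceil mV(m)^{1/4}\rceil$, which is at most $m^{K+1}$ when $m$ is large. Theorem~\ref{thm:lower} gives
\[
B_*(N,N)\ge B_*(N,m)\ge N^{1-\eta+3\epsilon/(4K+4)} .
\]
The exponent exceeds one when $\eta$ is small.

The condition $V_{\fix}(m)=m^{o(1)}$ is the definition of upper box dimension zero. Suppose the quasi-Assouad dimension is at most two. The quantity in \eqref{eq:V} is then at most $Cr^{2-s}$ when $R\ge r^{1-\theta}$. When $R<r^{1-\theta}$, a volume bound in $\mathbb R^K$ shows that it is at most $Cr^{-\theta K}$. Letting $s\downarrow2$ and $\theta\downarrow0$ gives $V_{\seq}(m)=m^{o(1)}$.

Conversely, if $V_{\seq}(m)=m^{o(1)}$, then for every $\epsilon>0$ and $R\ge r^{1-\theta}$,
\[
\pack(\M(P,R),r)\le Cr^{-\epsilon}(R/r)^2\le C(R/r)^{2+\epsilon/\theta}.
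\]
Hence the quasi-Assouad dimension is at most two. \qed

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2012)]{acharya2012}
Acharya, J., H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. T. Suresh (2012). Competitive classification and closeness testing. In \emph{Conference on Learning Theory}.

\bibitem[arXiv:2612.49824(2027)]{loss2027}
arXiv:2612.49824 (2027). Replication and adaptive sampling in tests for representation loss. Preprint.

\bibitem[arXiv:2612.50815(2027)]{repl2027}
arXiv:2612.50815 (2027). Replication counts for estimating a distribution of means. Preprint.

\bibitem[Canonne et~al.(2015)]{canonne2015}
Canonne, C. L., D. Ron, and R. A. Servedio (2015). Testing probability distributions using conditional samples. \emph{SIAM Journal on Computing} 44, 540--616.

\bibitem[Chan et~al.(2014)]{chan2014}
Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

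\bibitem[Daskalakis et~al.(2018)]{dkw2018}
Daskalakis, C., G. Kamath, and J. Wright (2018). Which distribution distances are sublinearly testable? In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Diakonikolas and Kane(2016)]{dk2016}
Diakonikolas, I. and D. M. Kane (2016). A new approach for testing properties of discrete distributions. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Efron and Tibshirani(1996)]{efron1996}
Efron, B. and R. Tibshirani (1996). Using specially designed exponential families for density estimation. \emph{Annals of Statistics} 24, 2431--2461.

\bibitem[Giles and Haji-Ali(2019)]{giles2019}
Giles, M. B. and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification} 7, 497--525.

\bibitem[Goldreich(2014)]{goldreich2014}
Goldreich, O. (2014). On multiple input problems in property testing. In \emph{APPROX/RANDOM}.

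\bibitem[Janssen(2000)]{janssen2000}
Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Annals of Statistics} 28, 239--253.

\bibitem[Kania et~al.(2025)]{kania2025}
Kania, L., L. Wasserman, and S. Balakrishnan (2025). Testing random effects for binomial data. arXiv:2504.13977.

\bibitem[Kim et~al.(2024)]{kim2024}
Kim, J., S. Kubal, and G. Schiebinger (2024). Optimal sequencing depth for single-cell RNA-sequencing in Wasserstein space. arXiv:2409.14326.

\bibitem[Laurent and Massart(2000)]{laurent2000}
Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

\bibitem[Lee and Valiant(2021)]{lee2021}
Lee, J. C. H. and P. Valiant (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

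\bibitem[Li and El~Gamal(2018)]{li2018}
Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory} 64, 6967--6978.

\bibitem[L\"u and Xi(2016)]{lu2016}
L\"u, F. and L.-F. Xi (2016). Quasi-Assouad dimension of fractals. \emph{Journal of Fractal Geometry} 3, 187--215.

\bibitem[Tverberg(1966)]{tverberg1966}
Tverberg, H. (1966). A generalization of Radon's theorem. \emph{Journal of the London Mathematical Society} 41, 123--128.

\bibitem[Wang et~al.(2022)]{wang2022}
Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse (2022). Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

\bibitem[Ye et~al.(2025)]{ye2025}
Ye, H., Z. Qian, and H. Li (2025). Differential density analysis in single-cell genomics using specially designed exponential families. arXiv:2510.24948.

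\end{thebibliography}

\end{document}
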